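# Natural Actor-Critic Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known sample complexity bounds for actor-critic methods exceed the minimax rate by powers of the horizon $H=1/(1-\gamma)$. We close this gap for the plain tabular algorithm: a single loop, a TD(0) critic and a natural gradient actor, without batches, regularization or variance reduction. For $\varepsilon\le1$, its last policy is $\varepsilon$-optimal after $\tilde O(SAH^3/\varepsilon^2)$ calls to a generative model. The same dependence on $H$ holds along a single off-policy trajectory. The proof treats the actor as a momentum average of the critics, in which sampling errors compensate. We also show that the $H^4$ rate of Speedy Q-Learning cannot be improved.

## 1 Introduction

Many Reinforcement Learning (RL) algorithms pair a critic, which estimates values, with an actor, which improves a policy. In a finite discounted problem, any method needs $\Omega(SAH^3/\varepsilon^2)$ samples in the worst case (Azar et al., 2013; Sidford et al., 2018). Q-learning misses this rate by a factor $H$ (Li et al., 2024), and variance reduction recovers it (Wainwright, 2019). For actor-critic methods the picture is incomplete. Bounds of order $\varepsilon^{-2}$ are available, but with factors such as $H^8$ (Xiao, 2022; Johnson et al., 2023) or $H^7$ (Liu et al., 2025). To our knowledge, it has remained open whether an ordinary actor-critic attains the minimax rate.

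We answer this question using an idea of Vieillard et al. (2020a). Their Momentum Value Iteration (MoVI) selects actions from an average of past $q$-functions and evaluates them with the latest one. The Bellman residual of the average then telescopes, so errors are summed before any norm is taken. A natural gradient actor already stores such an average in its logits.

Section 3 describes the algorithm from this angle. Section 4 bounds its error propagation and derives its sample complexity. Section 5 compares it with related schemes and shows that averaging alone does not give the minimax rate. Proofs are deferred to the appendix.

## 2 Background

**Markov decision processes.** There are $S$ states, $A$ actions, a kernel $P$, a deterministic reward $r\in[0,1]^{S\times A}$ and a discount $\gamma\in(0,1)$. We write $x=(s,a)$ for a pair. Operations on vectors are componentwise, and $\|\cdot\|$ is the supremum norm. Let

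$$(Mq)(s)=\max_aq(s,a),\qquad \langle\pi,q\rangle(s)=\sum_a\pi(a|s)q(s,a),\qquad P_\pi q=P\langle\pi,q\rangle .$$

The operators $T_\pi q=r+\gamma P_\pi q$ and $T_*q=r+\gamma PMq$ have fixed points $q_\pi$ and $q_*$. We set $v_\pi=\langle\pi,q_\pi\rangle$ and $v_*=Mq_*$. A policy is $\varepsilon$-optimal if $\|v_*-v_\pi\|\le\varepsilon$.

**Sampling.** Let $(\mathcal F_t)$ be a filtration. At step $t$, an $\mathcal F_t$-measurable set of pairs is observed, with indicator $I_t$. Each observed pair $x$ comes with an $\mathcal F_{t+1}$-measurable successor $s'_t(x)$, whose law given $\mathcal F_t$ is $P(\cdot|x)$. We assume that there are rates $\mu(x)\in[\mu_{\min},1]$, with $\mu_{\min}>0$, and an integer $t_{\rm mix}\ge1$ such that

$$\big|\mathbb E[I_{t+kt_{\rm mix}}(x)\mid\mathcal F_t]-\mu(x)\big|\le2^{-k}\qquad(t\ge0,\ k\ge1).\tag{1}$$

This covers two standard settings:

- **Generative model.** Every pair is observed once per step, so $\mu\equiv1$ and $t_{\rm mix}=1$.
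- **Single trajectory.** A fixed behavior policy generates an ergodic chain on pairs, with stationary law $\mu$ and mixing time $t_{\rm mix}$. One pair is observed per step.

## 3 Actor-critic as momentum

Tabular Natural Actor-Critic (NAC) combines the natural gradient of Kakade (2001) with TD(0). Start from $q_0=0$ and a uniform $\pi_0$. With $v_t=\langle\pi_t,q_t\rangle$, iterate

$$\begin{cases}q_{t+1}(x)=q_t(x)+\alpha I_t(x)\big(r(x)+\gamma v_t(s'_t(x))-q_t(x)\big)\\ \pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(\eta_tq_t(s,a)\big).\end{cases}\qquad\text{(NAC)}$$

We choose only the step sizes. The critic's step $\alpha\in(0,1]$ is constant, while the actor's step warms up and then decays. For a target accuracy $\varepsilon\in(0,1]$, put

$$\ell=2+\ln A,\qquad \beta=\frac{\alpha\mu_{\min}}{64H},\qquad n=\min\Big\{t:(1-\beta)^t\le\frac{\varepsilon}{50H}\Big\}.$$

We run $K=2n$ steps, with

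$$\eta_{-1}=\beta\ell,\qquad \eta_t=\frac{\eta_{t-1}}{1-\beta}\quad(0\le t<n),\qquad \eta_t=\frac{\eta_{t-1}}{1+\beta}\quad(t\ge n).$$

To exhibit the momentum, define

$$W_t=\ell+\sum_{j=0}^{t-1}\eta_j,\qquad h_t=\frac1{W_t}\sum_{j=0}^{t-1}\eta_jq_j,\qquad \beta_t=\frac{\eta_{t-1}}{W_t},\qquad \theta_t=\frac{\ell}{W_t}.$$

Then NAC reads

$$\begin{cases}\pi_t\propto\exp(W_th_t)\\ q_{t+1}=q_t+\alpha\mu\,(T_{\pi_t}q_t-q_t+\zeta_t)\\ h_{t+1}=h_t+\beta_{t+1}(q_t-h_t),\end{cases}\tag{2}$$

where the second line defines the sampling error $\zeta_t$. This is the MoVI scheme with a softmax for selection and a damped evaluation step.

## 4 Analysis

### 4.1 Error propagation analysis

The errors act through two averages, one at the pace of the actor and one at the pace of the critic:

$$E_t=\frac1{W_t}\sum_{j<t}\eta_j\zeta_j,\qquad N_t=\sum_{j<t}\alpha\mu(1-\alpha\mu)^{t-1-j}\zeta_j .$$

Let $\sigma(x)^2=\gamma^2\operatorname{Var}_{s'\sim P(\cdot|x)}v_*(s')$ and $\omega=1+\sigma/\sqrt H$. Consider the condition

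$$|E_t|\le\theta_t\omega\quad\text{and}\quad|N_t|\le\sqrt H\,\theta_t\omega.\tag{C$_t$}$$

**Theorem 1.** *Assume $130\,\beta\ell H^{3/2}\sqrt K\le1$. Let $t\le K$, and suppose that $(\mathrm C_j)$ holds for all $j\le t$. Then*

$$\|h_t-q_*\|\le16H\theta_t,\qquad\|q_t-h_t\|\le32H^{3/2}\theta_t .$$

*If $t=K$, then also $\|v_*-v_{\pi_K}\|\le41H\theta_K\le\varepsilon$.*

The bound on the average is $\sqrt H$ times smaller than the bound on the critic. This is because $h_t$ follows a damped value iteration whose sampling error is the already averaged quantity $E_t$.

The critic's errors, in contrast, pass through later policies that depend on them. Vieillard et al. (2020a) met this dependence and made an assumption to control it. We bound it in the worst case, which costs the factor $\sqrt H$. That loss reaches the average only through variance terms and one boundary term, and the decay of $\eta_t$ suppresses the latter.

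### 4.2 Sample complexity

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $L=\ln(SAK/\delta)$. If*

$$\alpha\le\frac{c\,\varepsilon}{H^2L^3}\min\Big\{\varepsilon,\frac1{t_{\rm mix}}\Big\},\tag{3}$$

*then, with probability at least $1-\delta$, the policy $\pi_K$ is $\varepsilon$-optimal and $\|h_K-q_*\|\le\varepsilon$.*

Since $L$ depends on $\alpha$ only logarithmically, (3) can be met with

$$K=\tilde O\left(\frac{H^3}{\mu_{\min}\varepsilon^2}+\frac{t_{\rm mix}H^3}{\mu_{\min}\varepsilon}\right).\tag{4}$$

With a generative model each step uses $SA$ samples, which gives the following.

**Corollary 1.** *For every finite MDP and every $\varepsilon\le1$, the last policy of NAC is $\varepsilon$-optimal with high probability after $\tilde O(SAH^3/\varepsilon^2)$ calls to a generative model. This matches the minimax lower bound up to logarithmic factors.*

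No action gap, uniqueness of the optimal policy or distribution mismatch coefficient is involved.

## 5 Related work and discussion

**Algorithmic comparison.** Error compensation goes back to Speedy Q-Learning (SQL; Azar et al., 2011) and Dynamic Policy Programming (Azar et al., 2012). In the cumulative form of Vieillard et al. (2020a), synchronous SQL started at zero is

$$\psi_j(x)=\psi_{j-1}(x)+r(x)+\gamma(M\psi_{j-1}-M\psi_{j-2})(s'_j(x)),\qquad\psi_0=\psi_{-1}=0.\tag{5}$$

The samples are independent, and the policy $\pi_j$ is greedy for $\psi_j$. SQL averages its errors but does not damp its evaluation step. Its known guarantee for estimating $q_*$ is $\tilde O(H^4/\varepsilon^2)$ iterations. Its greedy policy does need that order of iterations.

**Proposition 1.** *There are absolute constants $c_0,C_0>0$ with the following property. For all integers $H\ge2$ and $k\ge C_0H^2$, some MDP with two actions and $64H+1$ states satisfies, under SQL,*

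$$\mathbb P\big(\|v_*-v_{\pi_k}\|\ge c_0H^2/\sqrt k\big)\ge c_0 .$$

Thus damping alone (Q-learning) and averaging alone (SQL) both lose a factor $H$. NAC combines the two and does not.

**Performance bounds.** The closest result is due to Kozuno et al. (2022), who show that mirror descent value iteration is minimax optimal. Their scheme draws a large batch from a generative model at each iteration, and its targets are increments of the maximum of the cumulated $q$-values. Their guarantee for the last policy requires $\varepsilon\le1/H$. Theorem 2 concerns the ordinary one-sample TD critic, covers $\varepsilon\le1$, and holds along a trajectory.

Besides the works cited in Section 1, Lan (2023) obtains order $\varepsilon^{-2}$ for policy mirror descent. For off-policy trajectories, Khodadadian et al. (2021) obtain $\varepsilon^{-3}$ and Chen and Maguluri (2022) obtain $\varepsilon^{-2}$, both with nested loops. All of these bounds carry higher powers of $H$. The leading term of (4) equals that of variance-reduced asynchronous Q-learning for estimating $q_*$ (Li et al., 2022).

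Specially designed model-free methods remain optimal for larger $\varepsilon$: up to $\sqrt H$ (Jin et al., 2024), and recently up to $H$ (arXiv:2612.20059). We do not prove that NAC is optimal for $\varepsilon>1$.

**Other related methods.** Running exponential weights in each state is due to Even-Dar et al. (2009), and Vieillard et al. (2020b) connect it with error averaging. The recursion we find for $h_t$ resembles the recursive variance reduction of Mou et al. (2022), although NAC never computes it explicitly. Lemma 2 is a version of the total variance bound of Azar et al. (2013). Subtracting a filtered noise such as $N_t$ is classical (Tsitsiklis, 1994). Decaying steps also yield last-iterate bounds in stochastic optimization (Jain et al., 2019).

## 6 Conclusion

The actor of NAC is a momentum average of its critics, and error compensation in this average makes the unmodified updates minimax optimal. Our result is tabular, assumes a fixed behavior policy, and uses step sizes tuned to $\mu_{\min}$ and $t_{\rm mix}$. On-policy sampling and the range $\varepsilon>1$ remain open.

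# Appendix

**Content.** Appendices A, B and C prove Theorem 1, Theorem 2 and Proposition 1. We write $z_t=q_t-h_t$ and $t'=\min(t,n)$.

## A Proof of Theorem 1

### A.1 Three lemmas

**Lemma 1.** *The schedule satisfies:*

1. $\eta_{t-1}=\beta(2W_{t'}-W_t)$.
2. $\beta_t/2\le\beta_{t+1}\le\beta_t\le\beta$, $\ \theta_{t+1}=(1-\beta_{t+1})\theta_t$, *and* $\eta_t\theta_t\le2\beta\ell$.
3. $\varepsilon/(200H)\le\theta_K\le\varepsilon/(50H)$ *and* $\beta_K\le\beta/\sqrt H$.

*Proof.* The difference $\eta_j-\eta_{j-1}$ equals $\beta\eta_j$ for $j<n$ and $-\beta\eta_j$ afterwards. Summing from $\eta_{-1}=\beta W_0$ gives the first claim. In particular, $\beta_t=\beta$ for $t\le n$, and $W_t<2W_n$ always.

By definition, $W_t=(1-\beta_{t+1})W_{t+1}$. Hence $\eta_t\theta_t=\ell\beta_{t+1}/(1-\beta_{t+1})$, and $\beta_{t+1}/\beta_t=(1-\beta_{t+1})/(1+\beta)$ for $t\ge n$. Since $\beta\le1/64$, the second claim follows.

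Finally, $\theta_n/2\le\theta_K\le\theta_n=(1-\beta)^n$, and $\beta_K\le\beta(1+\beta)^{-n}\le\beta\sqrt{\theta_n}$. The definition of $n$ gives the third claim. ∎

Let $\varphi$ be the optimal $q$-function for the reward $1+\omega$, so that $\varphi=1+\omega+\gamma PM\varphi$. Note that $\varphi\ge\max(H,\omega)$, and that $(I-\gamma P_\pi)^{-1}\omega\le\varphi$ for every $\pi$.

**Lemma 2.** $\|\varphi\|\le4H$.

*Proof.* Let $u=H-v_*\in[0,H]$. For every action $a$, the Bellman equation gives $u(s)\le1+\gamma Pu(s,a)$. Squaring, $u(s)^2\le2H+\gamma^2(Pu)(s,a)^2$. Therefore

$$\sigma(s,a)^2\le2H+\gamma P(u^2)(s,a)-u(s)^2 .$$

Along any policy, the last two terms telescope, so $\mathbb E\sum_t\gamma^t\sigma(x_t)^2\le2H^2$. By Cauchy–Schwarz, $\mathbb E\sum_t\gamma^t\sigma(x_t)\le\sqrt2H^{3/2}$. Thus $\varphi\le(2+\sqrt2)H$. ∎

**Lemma 3.** *Let $b,b'\ge0$ be scalars, and let $\lambda$ be a vector with $4H\beta\le\lambda\le1$. Suppose*

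$$|f|+b\theta_t\omega\le(b+b')\theta_t\varphi,\qquad|\xi|\le\gamma PM(|f|+b\theta_t\omega)+b'\theta_t\omega .$$

*Then $f^+=(1-\lambda)f+\lambda\xi$ satisfies $|f^+|+b\theta_{t+1}\omega\le(b+b')\theta_{t+1}\varphi$.*

*Proof.* Put $F=(b+b')\varphi-b\omega$, so that $0\le F\le4H(b+b')$. We have $|f|\le\theta_tF$ and

$$|\xi|\le\theta_t\big[(b+b')(\varphi-1-\omega)+b'\omega\big]=\theta_t\big[F-(b+b')\big].$$

Hence $|f^+|\le\theta_t[F-\lambda(b+b')]\le(1-\beta)\theta_tF\le\theta_{t+1}F$. ∎

### A.2 The residual of the average

Summation by parts, $q_0=0$ and Lemma 1 give

$$\sum_{j<t}\eta_j(q_{j+1}-q_j)=\eta_{t-1}q_t-\beta(2W_{t'}h_{t'}-W_th_t)=\eta_{t-1}z_t+2\beta W_{t'}(h_t-h_{t'}).$$

Let $g_t=Mh_t-W_t^{-1}\sum_{j<t}\eta_jv_j$ be the normalized regret of the actor. Insert the critic's update from (2) on the left and divide by $W_t$. This yields

$$\beta_tz_t=\alpha\mu\,(T_*h_t-h_t+\Delta_t),\tag{6}$$

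where

$$\Delta_t=E_t-\theta_tr-\gamma Pg_t-\frac{2\beta W_{t'}}{\alpha\mu W_t}(h_t-h_{t'}).$$

Substituting (6) in (2) gives two recursions. With $\lambda_t=\alpha\mu\beta_{t+1}/\beta_t\in[32H\beta,1]$,

$$h_{t+1}-q_*=(1-\lambda_t)(h_t-q_*)+\lambda_t\big(\gamma P(Mh_t-Mq_*)+\Delta_t\big).\tag{7}$$

With $y_t=z_t-N_t$,

$$y_{t+1}=(1-\alpha\mu)y_t+\alpha\mu\,\xi_t,\qquad\xi_t=\gamma P(v_t-Mh_t)-\Delta_t+\frac{\beta_t-\beta_{t+1}}{\alpha\mu}z_t.\tag{8}$$

### A.3 The regret of the actor

Fix a state, and let $Y=W_j(Mh_j-h_j)\ge0$. Since $\pi_j\le e^{-Y}$, we have $\pi_j(Y>y)\le Ae^{-y}$. So under $\pi_j$, $Y$ is stochastically dominated by $\ln A$ plus a standard exponential variable, and $\langle\pi_j,Y^2\rangle\le\ell^2$. Consequently

$$\langle\pi_j,(Mh_j-h_j)^2\rangle\le\theta_j^2,\qquad|v_j-Mh_j|\le M|z_j|+\theta_j.\tag{9}$$

Suppose that $\|z_j\|\le32H^{3/2}\theta_j$. Then (9), Lemma 1 and the assumption of the theorem give

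$$\operatorname{Var}_{\pi_j}(q_j)\le(33H^{3/2}\theta_j)^2,\qquad\eta_j(q_j-v_j)\le130\beta\ell H^{3/2}\le1,\tag{10}$$

and also $\eta_j^2\operatorname{Var}_{\pi_j}(q_j)\le1/K$.

The quantity

$$\ln\Big(\frac1A\sum_ae^{W_th_t(s,a)}\Big)=\sum_{j<t}\ln\langle\pi_j,e^{\eta_jq_j}\rangle(s)$$

lies between $W_tMh_t-\ln A$ and $W_tMh_t$. Its $j$-th term is at least $\eta_jv_j$ by Jensen's inequality. It is at most $\eta_jv_j+1/K$, because $e^u\le1+u+u^2$ for $u\le1$. So if the bound on $z_j$ holds for all $j<t$, then

$$0\le g_t\le(1+\ln A)/W_t\le\theta_t.\tag{11}$$

### A.4 Induction and last policy

We show by induction on $t$ that

$$|h_t-q_*|\le4\theta_t\varphi,\qquad|y_t|+\sqrt H\theta_t\omega\le8\sqrt H\theta_t\varphi.\tag{12}$$

Together with $(\mathrm C_t)$ and Lemma 2, this implies the first two bounds of the theorem. It holds at $t=0$, where $h_0=y_0=0$ and $\theta_0=1$.

Assume (12) and (C) up to time $t$. Then (11) applies. Since $W_{t'}\theta_{t'}=W_t\theta_t$ and $\beta/(\alpha\mu)\le1/(64H)$, the last term of $\Delta_t$ is at most $\theta_t$ in absolute value. Thus

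$$|\Delta_t|\le4\theta_t\omega.\tag{13}$$

Applying Lemma 3 to (7) with $(b,b')=(0,4)$ gives the first half of (12) at $t+1$. Next, by (9) and (13),

$$|\xi_t|\le\gamma PM|z_t|+\theta_t+4\theta_t\omega+\tfrac12\sqrt H\theta_t\le\gamma PM\big(|y_t|+\sqrt H\theta_t\omega\big)+7\sqrt H\theta_t\omega .$$

Applying Lemma 3 to (8) with $(b,b')=(\sqrt H,7\sqrt H)$ gives the second half.

At time $K$ we have $\beta_K\le\beta/\sqrt H$, so (6) and (13) give $|T_*h_K-h_K|\le5\theta_K\omega$. By (9), $h_K-T_{\pi_K}h_K\le6\theta_K\omega$. Hence

$$h_K-q_{\pi_K}=(I-\gamma P_{\pi_K})^{-1}(h_K-T_{\pi_K}h_K)\le6\theta_K\varphi\le24H\theta_K .$$

Finally,

$$v_*-v_{\pi_K}=(v_*-Mh_K)+(Mh_K-\langle\pi_K,h_K\rangle)+\langle\pi_K,h_K-q_{\pi_K}\rangle\le41H\theta_K.\qquad∎$$

## B Proof of Theorem 2

Below, $C$ denotes absolute constants that do not depend on $c$, and $c$ is taken small enough.

We use Freedman's (1975) inequality in the following form. Consider a martingale started at zero, with increments bounded by $B$, and fix $V>0$. Outside an event of probability $2e^{-3L}$, either its predictable variation exceeds $V$, or its final absolute value is at most $\sqrt{6VL}+2BL$.

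### B.1 Setup

Let $m=t_{\rm mix}\lceil\log_2(1/(\alpha\mu_{\min}))\rceil$. Since $K\ge1/\beta$ and $\alpha\le\varepsilon$, each of $\ell$, $\beta K$ and $m/t_{\rm mix}$ is at most $CL$. So (3) gives

$$\alpha H^2L^3\le c\varepsilon^2,\qquad m\alpha H^2L^2\le Cc\varepsilon.\tag{14}$$

In particular $m\le K$ and $m\beta\le1/2$. Also $\beta^2\ell^2H^3K\le Cc$, so the assumption of Theorem 1 holds.

Let $d_j=T_{\pi_j}q_j-q_j$. Let $G_j$ be the $\mathcal F_j$-measurable indicator that $(\mathrm C_i)$ holds for all $i\le j$. When $G_j=1$, Theorem 1 and (9) give

$$\|v_j-v_*\|\le49H^{3/2}\theta_j,\qquad\|d_j\|\le97H^{3/2}\theta_j.\tag{15}$$

The iterates stay in $[0,H]$, so $\|q_{j+1}-q_j\|\le\alpha H$. When $G_j=1$, the vector $u=\eta_j(q_j-v_j)$ is at most $1$ by (10), and

$$0\le\eta_j\langle\pi_{j+1}-\pi_j,q_j\rangle=\frac{\langle\pi_j,u(e^u-1)\rangle}{\langle\pi_j,e^u\rangle}\le2\eta_j^2\operatorname{Var}_{\pi_j}(q_j).$$

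Using (10) and $\theta_j\ge\varepsilon/(200H)$, we deduce that

$$\|d_{j+1}-d_j\|\le2\alpha H+C\beta\ell H^3\theta_j\le C\alpha H^2L\theta_j/\varepsilon.\tag{16}$$

Fix a time $1\le t\le K$ and a pair $x$, which we omit from the notation. We treat $E_t$ and $N_t$ together by writing either one as

$$\theta_t\sum_{j<t}w_j\zeta_j/\theta_j .$$

Set $D=1$ for $E_t$ and $D=\sqrt H$ for $N_t$, and let $\nu=\alpha D^2/H$. The deterministic weights satisfy

$$0\le w_j\le2\nu\mu,\qquad\sum_{j<t}w_j\le CL.\tag{17}$$

Indeed, for $E_t$ we have $w_j=\eta_j\theta_j/\ell\le2\beta$. For $N_t$ we have $w_j\le\frac{\alpha\mu}{1-\beta}\big(\frac{1-\alpha\mu}{1-\beta}\big)^{t-1-j}$, whose sum is at most $2$.

Our goal is $|\sum_jw_j\zeta_j/\theta_j|\le D\omega$.

### B.2 Fluctuations of the visits

Write $j^-=\max(j-m,0)$, and let $Y_j\in[-1,1]$ be $\mathcal F_{j^-}$-measurable. We claim that, outside an event of probability $2me^{-3L}$,

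$$\Big|\sum_{j<t}w_jY_j\Big(\frac{I_j}\mu-1\Big)\Big|\le C\big(\sqrt{m\nu}\,L+m\nu L+\alpha L\big)\le C\sqrt c\,DH^{-3/2}.\tag{18}$$

The terms with $j<m$ contribute at most $2m\nu$. For the other terms, the conditional means given $\mathcal F_{j-m}$ contribute at most $\alpha\sum_jw_j$, by (1).

After centering, each residue class of $j$ modulo $m$ forms a martingale. Its increments are at most $2\nu$, and their conditional variances are at most $2w_j^2/\mu\le4\nu w_j$. Freedman's inequality in each class, followed by Cauchy–Schwarz over the classes, gives the first inequality. The second follows from (14), which gives $m\nu L^2\le CcD^2/H^3\le1$.

Taking $Y_j=1$ shows in particular that

$$\sum_{j<t}w_jI_j/\mu\le CL.\tag{19}$$

### B.3 The three error terms

Decompose

$$\zeta_j=\frac{I_j}\mu\gamma\big(v_j(s'_j)-Pv_j\big)+\Big(\frac{I_j}\mu-1\Big)d_{j^-}+\Big(\frac{I_j}\mu-1\Big)(d_j-d_{j^-}).$$

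*First term.* Multiplied by $G_jw_j/\theta_j$, it is a martingale difference bounded by $400\nu H^2/\varepsilon\le CcD/L$. When $G_j=I_j=1$, (15) bounds the conditional standard deviation of $\gamma v_j(s'_j)$ by

$$\sigma+49H^{3/2}\theta_j\le CH^{3/2}\theta_j\omega/\varepsilon .$$

On the event (19), the predictable variation is therefore at most $C\nu LH^3\omega^2/\varepsilon^2\le CcD^2\omega^2/L$. Freedman's inequality bounds the sum by $C\sqrt c\,D\omega$.

*Second term.* We have $\theta_{j^-}\le2\theta_j$. By (15), we may apply (18) with $Y_j=G_{j^-}d_{j^-}/(200H^{3/2}\theta_j)$. The weighted sum, with $G_{j^-}$ inserted, is then at most $C\sqrt c\,D$.

*Third term.* If $G_{t-1}=1$, then (14) and (16) give $|d_j-d_{j^-}|/\theta_j\le Cc/L$ for all $j<t$. By (17) and (19), the weighted sum is at most $Cc$.

For each pair, time and choice of $D$, we used Freedman's inequality at most $2m+1\le3K$ times. All these bounds hold together outside an event of probability $12SAK^2e^{-3L}\le\delta$.

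On the complementary event, suppose $G_{t-1}=1$. Then all inserted indicators equal one, and

$$\Big|\sum_{j<t}w_j\zeta_j/\theta_j\Big|\le C\sqrt c\,D\omega\le D\omega .$$

Thus $G_t=1$. Since $G_0=1$, induction gives $G_K=1$, and Theorem 1 completes the proof. ∎

## C Proof of Proposition 1

The notation of this appendix is local, and the constants $c_i>0$ are absolute.

**The instance.** There are $64H$ live states and one absorbing state with zero reward. At a live state, both actions have the same successor law $p$: a uniform live state with probability $\gamma$, and the absorbing state otherwise. Action 1 pays $1$. Action 2 pays $1-\kappa$, where $0\le\kappa\le H/\sqrt k$ is chosen below.

Let $q_j=\psi_j-\psi_{j-1}$ and $v_j=M\psi_j-M\psi_{j-1}$. By (5), $q_j(x)=r(x)+\gamma v_{j-1}(s'_j(x))$. Moreover,

$$q_j(s,\pi_{j-1}(s))\le v_j(s)\le Mq_j(s),$$

so $v_j\in[0,H]$. At a live state,

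$$\psi_k(s,2)-\psi_k(s,1)=Z_k-k\kappa,$$

where $Z$ is a martingale with increments bounded by $H$, and

$$\mathbb EZ_k^2=2\gamma^2\sum_{j<k}\mathbb E\operatorname{Var}_p(v_j).$$

**A comparison process.** Let $F_j(s)=s'_j(s,\pi_{j-1}(s))$. Both actions have the same kernel, so the $F_j(s)$, over all $j$ and live $s$, are independent with law $p$. Define $\tilde v_0=0$ and $\tilde v_j(s)=1+\gamma\tilde v_{j-1}(F_j(s))$ on live states, with $\tilde v_j=0$ on the absorbing state. Thus $\tilde v_j(s)$ is the $j$-step return along the path $s,F_j(s),F_{j-1}(F_j(s)),\dots$

Start two such paths from independent draws of $p$. They behave as independent walks until they meet at a live state. For independent walks, consider the event that the first has fewer than $H$ live positions and the second at least $2H$. Its probability is $(1-\gamma^H)\gamma^{2H}\ge1/32$. A meeting within the first $H$ positions has probability at most $1/64$.

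So for $j\ge2H$, the two returns differ by at least $H\gamma^{2H}\ge H/16$ with probability at least $1/64$. Hence $\mathbb E\operatorname{Var}_p(\tilde v_j)\ge c_1H^2$.

**Transfer to SQL.** Put $\rho_j(s)=v_j(s)-q_j(s,\pi_{j-1}(s))\ge0$. By telescoping,

$$\mathbb E\sum_{j\le k}\rho_j(s)\le\mathbb E(Z_k-k\kappa)_++k\kappa\le2H\sqrt k .$$

Let $b_j=\mathbb E\sum_sp(s)|v_j-\tilde v_j|(s)$. Then $b_j\le\kappa+\mathbb E\sum_sp(s)\rho_j(s)+\gamma b_{j-1}$, so $\sum_{j\le k}b_j\le3H^2\sqrt k$. The expected variances of $v_j$ and $\tilde v_j$ differ by at most $2Hb_j$. For $C_0$ large, and uniformly in $\kappa$, we get

$$\mathbb EZ_k^2\ge\tfrac12\big(c_1H^2(k-2H)-6H^3\sqrt k\big)\ge c_2kH^2 .$$

**Conclusion.** Azuma's inequality gives $\mathbb EZ_k^4\le Ck^2H^4$. Since $\mathbb EZ_k=0$, Hölder's inequality yields

$$\mathbb E(Z_k)_+=\tfrac12\mathbb E|Z_k|\ge\frac{(\mathbb EZ_k^2)^{3/2}}{2(\mathbb EZ_k^4)^{1/2}}\ge2c_3H\sqrt k,$$

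with $c_3\le1$. By the Paley–Zygmund inequality, $\mathbb P(Z_k>c_3H\sqrt k)\ge c_4$.

Take $\kappa=c_3H/\sqrt k$. Each live state then selects action 2 with probability at least $c_4$. So the fraction $f$ of live states that do so is at least $c_4/2$ with probability at least $c_4/2$. The mean of $v_*-v_{\pi_k}$ over live states equals $f\kappa/(1-\gamma^2)\ge f\kappa H/2$, which proves the claim. ∎
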